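# Isotonic Regression Is Calibrated at the Cube-Root Rate on Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the out-of-sample calibration of isotonic regression fitted to $n$ independent observations from an arbitrary distribution with labels in $[0,1]$. The best known bound on its expected calibration error is $O(n^{-1/6}\sqrt{\log n})$, and it covers only binary labels. We prove a high-probability bound of $O(n^{-1/3}\log^{4/3}n)$ for all bounded labels, and an $\Omega(n^{-1/3})$ lower bound for every method of comparable accuracy. For binary labels we remove the logarithm in expectation and prove the conjecture that the expected number of level sets is $O(n^{1/3})$. The worst-case squared calibration error depends on the type of label: it is $\Theta(n^{-2/3})$ for binary labels and $\tilde\Theta(n^{-1/2})$ for real ones. Finally, we show that no post-processing of the fit, monotone or not, gains more than $\tilde O(n^{-1/2})$ in any bounded decision task.

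## 1 Introduction

We consider the problem of turning scores into calibrated predictions. A learner receives $n$ independent pairs of a score $X$ and a label $Y$, and fits a non-decreasing function $f$ by least squares. The fit is then judged on a fresh pair, by the distance between $f(X)$ and $\mathbb E[Y\mid f(X)]$. Nothing is assumed about how the label depends on the score.

This procedure, *isotonic calibration* (Zadrozny and Elkan, 2002), is one of the standard calibration methods. It is perfectly calibrated on its own sample, since its value on each level set is the average label there. Out of sample the matter is less clear, because the level sets are chosen from the same labels and can be numerous and small. The first bound on its expected calibration error that is free of distributional assumptions is due to Rossellini et al. (2026). They left open the correct rate, the case of real labels, and the conjecture that binary i.i.d. data produce only $O(n^{1/3})$ level sets on average.

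We answer these questions, starting from an idea that Kotłowski, Koolen and Malek (2016) used for online prediction. Because the isotonic fit averages the labels within level sets, rounding its values to a grid of $K$ levels costs only $n/K^2$ in total squared loss, rather than $n/K$. We apply the same cancellation to the cumulative residuals. It groups the level sets into $O(K)$ runs, such that all boundaries within a run lie within $n/K^2$ of the minimum of a single random walk. Such a walk rarely comes close to its minimum at many well-separated places. Using this at every resolution $K$ gives calibration error $\tilde O(n^{-1/3})$, which is optimal up to the logarithmic factor.

We then treat binary labels, where a finer count gives the exact orders, and finally two other measures of calibration. Table 1 summarizes the results.

| Quantity | Labels | Earlier bound | Upper bound here | Lower bound here |
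|---|---|---|---|---|
| Calibration error | $\{0,1\}$ | $n^{-1/6}\sqrt{\log n}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| Calibration error | $[0,1]$ | – | $n^{-1/3}\log^{4/3}n$ | $n^{-1/3}$ |
| Number of level sets | $\{0,1\}$ | $n^{2/3}$ | $n^{1/3}$ | $n^{1/3}$ |
| Squared calibration error | $\{0,1\}$ | $n^{-1/3}\log n$ | $n^{-2/3}$ | $n^{-2/3}$ |
| Squared calibration error | $[0,1]$ | – | $n^{-1/2}\log^2n$ | $n^{-1/2}$ |
| Decision loss | $[0,1]$ | $n^{-1/6}\sqrt{\log n}$ (binary only) | $n^{-1/2}\log^3n$ | $n^{-1/2}$ |

*Table 1: Orders of the expectations, in the worst case over distributions. The earlier bounds are stated in, or follow directly from the argument of, Rossellini et al. (2026).*

### 1.1 Related work

Van der Laan et al. (2023) prove that the squared calibration error is $O_P(n^{-2/3})$ when $x\mapsto\mathbb E[Y\mid X=x]$ has bounded variation. Our results show that this rate holds uniformly without the assumption for binary labels, but not for real ones.

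Dimitriadis et al. (2023) showed that any binary sample gives at most $3n^{2/3}$ level sets. Rossellini et al. (2026) found the sharp constant and derived their calibration bound from this count. Meyer and Woodroofe (2000) obtained $O(n^{1/3})$ level sets in expectation for a monotone signal in homoskedastic Gaussian noise. The conjecture that the same order holds for binary data appears in Allen et al. (2025) and Rossellini et al. (2026, Section 4).

Weaker notions of calibration are better understood. Rossellini et al. (2025) study calibration tested on intervals of predictions. Gopalan et al. (2025) show that isotonic regression competes with *monotone* post-processing under all bounded proper losses. The calibration decision loss of Hu and Wu (2024), which we bound, allows arbitrary post-processing.

Kotłowski et al. (2016) study adversarial regret and do not analyze calibration. We borrow their rounding idea and the staircase in their lower bound. Geometrically, our use of the rounding is the classical quadratic approximation of a convex curve by chords. The tilting in Lemma 3 is in the spirit of the method of Chatterjee (2019) for bounding fluctuations from below.

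## 2 Problem statement

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. copies of $(X,Y)\in\mathbb R\times[0,1]$, with $n\ge2$. Scores may have ties. Let $f:\mathbb R\to[0,1]$ be a non-decreasing minimizer of $\sum_i(Y_i-f(X_i))^2$ that takes only the values $f(X_1),\dots,f(X_n)$. Its jumps may be placed anywhere between the relevant sample points.

We call the level sets of $f$ *blocks* and write $k$ for their number. A block $B$ has value $c_B$ and contains $m_B$ sample points. With the sample held fixed, put

$$\lambda_B=n\,\mathbb P(X\in B),\qquad \mu_B=\mathbb E[Y\mid X\in B],\qquad e_B=\lambda_B|\mu_B-c_B|,$$

where $\mu_B=c_B$ if $\lambda_B=0$. The *expected calibration error* and the *squared calibration error* are

$$\mathrm{CE}_1=\frac1n\sum_Be_B,\qquad \mathrm{CE}_2=\frac1n\sum_B\lambda_B(\mu_B-c_B)^2\ \ge\ \mathrm{CE}_1^2 .$$

Throughout, $C$ and the constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute.

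**Uniform scores.** Write $X=Q(U)$, where $Q$ is the quantile function and $U$ is uniform on the unit interval. We identify subsets of $\mathbb R$ with their preimages under $Q$. A *cut* is the preimage of an initial segment of $\mathbb R$, including the empty and the full segment. The set of cuts is deterministic.

We denote a cut by its right endpoint and write $(u,v]$ for the part between cuts $u$ and $v$. At a sample point there can be two cuts, one with and one without the point, and both are admitted. At any fixed location this almost surely does not happen.

For an interval $A$ and a function $g$ of the label, let

$$N(g;A)=\sum_{i:\,U_i\in A}g(Y_i),\qquad \Lambda(g;A)=n\,\mathbb E[g(Y)\mathbf 1\{U\in A\}].$$

**The fitted function.** Let $S_c(A)=\sum_{i:\,U_i\in A}(Y_i-c)$. For a cut $x$, $S_c(x)$ is this sum over the corresponding initial segment. Minima of $S_c$ are always taken over cuts. The description of $f$ by the greatest convex minorant (Robertson et al., 1988, Chapter 1) gives three properties.

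1. *Averaging:* $S_c(B)=m_B(c_B-c)$ for each block $B$.
2. Both endpoints of $B$ minimize $S_{c_B}$. Every minimizer lies after all sample points of earlier blocks and before all sample points of later blocks.
3. For every $c$, some endpoint of a block minimizes $S_c$.

**Concentration.** Fix $\delta\in(0,1)$ and put $L=C_0\log(n/\delta)$, with $C_0$ a large constant. Let $\mathcal H$ be the set of integer powers of two in $[1/n,n]$. Define the clipped residual

$$\psi_{c,h}(y)=\max\{-1,\min\{1,(y-c)/h\}\}.$$

With probability at least $1-\delta/2$,

$$|N(g;A)-\Lambda(g;A)|\lesssim\sqrt{L\,\Lambda(g^2;A)}+L \tag{1}$$

simultaneously for all intervals $A$, all $c\in[0,1]$, $h\in\mathcal H$ and $g\in\{1,\psi_{c,h},\psi_{c,h}^2\}$. To see this, apply Bernstein's inequality with a union bound over endpoints in $n^{-1}\mathbb Z$ and $c\in n^{-2}\mathbb Z$. Rounding the endpoints changes each sum and integral by $O(L)$, and rounding $c$ changes it by $O(1)$.

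**Poisson samples.** In the *Poisson model* the sample size is $\mathrm{Poi}(n)$, so the sample is a Poisson process with intensity $\Lambda$. We use two comparisons.

- **(P1)** An event is at most $e\sqrt n$ times as likely at sample size $n$ as in the Poisson model. This holds because $\mathbb P(\mathrm{Poi}(n)=n)\ge1/(e\sqrt n)$.
- **(P2)** Consider a nonnegative function of the points in a fixed region of probability $p\le1/2$. Its expectation at sample size $n$ is at most $C$ times its Poisson expectation.

For (P2), the likelihood ratio when the region has $j$ points is $\mathbb P(\mathrm{Poi}(n-np)=n-j)/\mathbb P(\mathrm{Poi}(n)=n)$. This is bounded, since $\max_j\mathbb P(\mathrm{Poi}(s)=j)\lesssim s^{-1/2}$.

## 3 False starts

Three natural approaches fall short for general labels.

**Counting blocks.** Averaging, (1) and Cauchy–Schwarz give $\mathrm{CE}_1\lesssim\sqrt{kL/n}$. With real labels $k$ can equal $n$, for instance when $Y=X$ is uniform.

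**Rounding once.** If the values of $f$ are rounded to multiples of $1/K$, the same argument bounds the error of the rounded function by $O(\sqrt{KL/n}+1/K)$. This has the right order for $K\approx n^{1/3}$. However, merging blocks lets their errors cancel, so the bound does not apply to $f$ itself.

**Bounding the squared error.** Under bounded variation, the rate $n^{-1/3}$ comes from $\mathrm{CE}_1\le\sqrt{\mathrm{CE}_2}$. In general this route cannot give better than $n^{-1/4}$.

**Theorem 1.** *For every sufficiently large $n$ there is a distribution with labels in $[0,1]$ for which $\mathbb E\,\mathrm{CE}_2\gtrsim n^{-1/2}$. The label can be taken to be a deterministic function of the score.*

The proof is in Appendix A.

## 4 Optimal rate

**Theorem 2.** *For every distribution on $\mathbb R\times[0,1]$, with probability at least $1-\delta$,*

$$\mathrm{CE}_1\lesssim n^{-1/3}\log^{4/3}(n/\delta).$$

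The probabilistic ingredient concerns one walk $S_c$ at one resolution $h$. Divide the unit interval, from left to right, into *$(c,h)$-cells* $I$ with $\Lambda(\psi_{c,h}^2;I)=32L$. The last cell may have a smaller value, and the cut $0$ is assigned to the first cell. The cells are deterministic. Each full cell carries enough noise to move the walk by several multiples of $h$.

**Lemma 3.** *Fix $c\in[0,1]$ and $h\in\mathcal H$. With probability at least $1-Cn^3e^{-L}$, at most $CL$ of the $(c,h)$-cells contain a cut $x$ with $S_c(x)\le\min S_c+2h$.*

The proof is in Appendix B. From now on we work on the event $\mathcal E$ that (1) holds and that the conclusion of Lemma 3 holds for all $c\in n^{-2}\mathbb Z\cap[0,1]$ and all $h\in\mathcal H$. For large $C_0$ it has probability at least $1-\delta$.

Define the *weight* of a block and its *noise at resolution $h$* by

$$w_B=m_B+\lambda_B,\qquad W_B(h)=(N+\Lambda)(\psi_{c_B,h}^2;B).$$

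The weights sum to $2n$. The next lemma is the rounding step.

**Lemma 4.** *Let $\mathcal B$ be the set of blocks with values in an interval of length $\Delta>0$. On $\mathcal E$, for every $h\in\mathcal H$,*

$$\sum_{B\in\mathcal B}\min\{L,W_B(h)\}\lesssim L^2\Big(1+\sqrt{n\Delta/h}\Big).$$

*Proof.* Let $K=\lceil\sqrt{2n\Delta/h}\,\rceil$ and split the interval of values into $K$ equal parts. Put a break between consecutive blocks whose values lie in different parts. Also put a break on both sides of each block at which the running total of the weights reaches a new multiple of $2n/K$. This leaves $O(K)$ runs of consecutive blocks. It suffices to show that each run contributes $O(L^2)$.

A run is either a single block, or has total weight at most $2n/K$ and values within $\Delta/K$ of each other. In both cases, if $c^\circ$ is its first value,

$$\sum_{B\in\text{run}}w_B|c_B-c^\circ|\le\frac{2n\Delta}{K^2}\le h. \tag{2}$$

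The left endpoint of the run minimizes $S_{c^\circ}$. By averaging, $S_{c^\circ}$ grows by exactly $m_B(c_B-c^\circ)$ across $B$. Hence $S_{c^\circ}\le\min S_{c^\circ}+h$ at every block endpoint in the run.

Choose $c\in n^{-2}\mathbb Z\cap[0,1]$ within $1/(2n^2)$ of $c^\circ$. Then $|S_c-S_{c^\circ}|\le h/2$ everywhere, so all these endpoints satisfy $S_c\le\min S_c+2h$. By Lemma 3 they lie in $O(L)$ of the $(c,h)$-cells. Let $D$ be the union of those cells and their right neighbors.

Write $\psi=\psi_{c,h}$. A block of the run either lies in $D$, or contains a full cell of $D$, namely the one following its left endpoint. In either case

$$\min\{L,(N+\Lambda)(\psi^2;B)\}\le(N+\Lambda)(\psi^2;B\cap D).$$

By (1), each cell has $(N+\Lambda)(\psi^2;I)\lesssim L$. So the right-hand sides sum to $O(L^2)$ over the run.

Finally, $|W_B(h)-(N+\Lambda)(\psi^2;B)|\le2w_B|c_B-c|/h$. By (2) and the choice of $c$, these differences sum to at most $4$. ∎

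Summing over resolutions turns this into a bound on the errors.

**Proposition 5.** *Let $\mathcal B$ be as in Lemma 4, and let $H\in\mathcal H$ with $H\ge1$. On $\mathcal E$,*

$$\sum_{B\in\mathcal B:\ w_B\le LH^2}e_B\lesssim L^2\big(H+\sqrt{n\Delta H}\big).$$

*Proof.* Fix a block in the sum. The function $W_B$ is non-increasing, and $W_B(H)\le w_B/H^2\le L$. Let $h_0\le H$ be the smallest element of $\mathcal H$ with $W_B(h_0)\le L$. With sums running over $h\in\mathcal H$, every $y\in[0,1]$ satisfies

$$|y-c_B-h_0\psi_{c_B,h_0}(y)|=(|y-c_B|-h_0)_+\le\sum_{h_0\le h\le H}h\,\psi_{c_B,h}^2(y).$$

By averaging, $e_B=|(N-\Lambda)(y-c_B;B)|$. Applying (1) to the clipped part gives

$$e_B\lesssim h_0L+\sum_{h_0\le h\le H}hW_B(h).$$

Either $h_0<2/n$ or $W_B(h_0/2)>L$. Therefore

$$e_B\lesssim\frac Ln+\sum_{h\le H}h\min\{L,W_B(h)\}.$$

Sum over the at most $n$ blocks and apply Lemma 4 for each $h$. The total is of order at most $L+L^2\sum_{h\le H}(h+\sqrt{n\Delta h})$, and both series are geometric. ∎

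*Proof of Theorem 2.* Let $\mathcal B_1$ consist of the blocks with $w_B\le L$. For $H=2,4,\dots$, let $\mathcal B_H$ consist of those with $LH^2/4<w_B\le LH^2$. Only $H\le\sqrt n$ occurs. We claim that

$$|\mu_B-c_B|\lesssim1/H\qquad\text{for }B\in\mathcal B_H. \tag{3}$$

For bounded $H$ this is trivial. For large $H$, (1) with $g=1$ gives $\lambda_B\gtrsim LH^2$. Also, (1) with $g=\psi_{c_B,1}=y-c_B$ gives $e_B\lesssim\sqrt{L\lambda_B}+L$. Dividing by $\lambda_B$ proves (3).

Combining (3) with Proposition 5 for $\Delta=1$,

$$n\,\mathrm{CE}_1\lesssim\sum_H\min\{L^2\sqrt{nH},\ n/H\}\lesssim L^{4/3}n^{2/3},$$

because the two terms cross at $H=n^{1/3}L^{-4/3}$. ∎

## 5 Lower bound

A constant prediction can be calibrated to within $n^{-1/2}$, so a lower bound must also require accuracy. We show that no method as accurate as isotonic regression is better calibrated.

**Theorem 6.** *For each $n$ there is a finite family of distributions with binary labels and increasing regression function $\mu$, with the following property. Let $A\ge1$. If a method returns a function $f$ with $\mathbb E(f(X)-\mu(X))^2\le An^{-2/3}$ on every member, then on some member*

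$$\mathbb E\,\mathrm{CE}_1\gtrsim A^{-1/2}n^{-1/3}.$$

*Isotonic regression satisfies the hypothesis with an absolute constant $A$. On some member it also has $\mathbb Ek\gtrsim n^{1/3}$.*

*Proof.* Let $K=\lceil4n^{1/3}\rceil$, let $X$ be uniform on $\{1,\dots,K\}$, and put

$$\mu(j)=\frac14+\frac{2j-2+\omega_j}{4K},\qquad\omega\in\{0,1\}^K.$$

Draw $\omega$ uniformly. Given the sample, its coordinates are independent, with posterior means $\pi_j$.

The two possible label distributions at $j$ have KL divergence at most $1/(3K^2)$ in either direction. So the mutual information between $\omega_j$ and the sample is at most $n/(3K^3)\le1/192$. Pinsker's inequality gives $\mathbb E(\pi_j-\frac12)^2\le1/384$. Call $j$ *undecided* if $\pi_j\in[\frac14,\frac34]$. This has probability at least $23/24$.

The values of $\mu$ are $1/(4K)$-separated. Hence a level set $T$ of $f$ with $s$ points has

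$$\sum_{j\in T}(f(j)-\mu(j))^2\ge\frac{s(s^2-1)}{192K^2}.$$

If $s_j$ is the size of the level set containing $j$, the hypothesis and $K\le5n^{1/3}$ give $\mathbb E\sum_j(s_j^2-1)\le4800AK$. Thus in expectation at most $K/4$ points have $s_j>s_*:=140\sqrt A$. It follows that the expected number of level sets containing an undecided point is at least $K/(2s_*)$.

For such a level set, condition on the sample, on $f$, and on all coordinates of $\omega$ except one undecided coordinate in $T$. The sum $\sum_{j\in T}(\mu(j)-f(j))$ then takes two values $1/(4K)$ apart, each with probability at least $1/4$. Its expected absolute value is at least $1/(16K)$. Hence $\mathbb E\,\mathrm{CE}_1\ge1/(32Ks_*)$ on average over $\omega$.

For isotonic regression, let $n_j$ and $\bar Y_j$ be the count and the average label at $j$. Projection onto the isotonic cone is a contraction, so

$$\mathbb E\sum_jn_j(f(j)-\mu(j))^2\le\mathbb E\sum_jn_j(\bar Y_j-\mu(j))^2\le K/4.$$

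All $n_j$ are at least $n/(2K)$, except with probability $Ke^{-n/(8K)}$. This verifies the hypothesis. The bound on $\mathbb Ek$ is the count of level sets obtained above. ∎

## 6 Binary case

The example behind Theorem 1 needs many distinct labels. With binary labels the squared error is smaller, and no logarithms are needed.

**Theorem 7.** *For every distribution on $\mathbb R\times\{0,1\}$,*

$$\mathbb Ek\lesssim n^{1/3},\qquad\mathbb E\,\mathrm{CE}_2\lesssim n^{-2/3},\qquad\mathbb E\,\mathrm{CE}_1\lesssim n^{-1/3}.$$

All three orders are tight by Theorem 6. The proof is in Appendix C. It again counts along the axis of fitted values. Consider a block with about $d$ points and value near $1/2$. By averaging, changing one label count inside it moves its value along a grid of spacing about $1/d$. Any particular count has probability $O(d^{-1/2})$. This leads to about $\sqrt d$ such blocks, which meets the trivial bound $n/d$ at $d=n^{2/3}$.

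**Linear interpolation.** Some implementations interpolate linearly between sample points. This changes $f$ only on $k-1$ open gaps, where it introduces new values, and so raises $\mathrm{CE}_1$ by at most twice the probability of those gaps. By (1), each gap has probability $O(L/n)$. The bound $\mathbb E\,\mathrm{CE}_1\lesssim n^{-1/3}$ for binary labels therefore holds for this variant too.

## 7 Other calibration measures

### 7.1 Squared error

Theorem 1 is tight up to logarithmic factors.

**Theorem 8.** *For every distribution on $\mathbb R\times[0,1]$, with probability at least $1-\delta$, $\mathrm{CE}_2\lesssim n^{-1/2}\log^2(n/\delta)$.*

*Proof.* By (3) and Proposition 5,

$$n\,\mathrm{CE}_2\lesssim\sum_H\frac1H\sum_{B\in\mathcal B_H}e_B\lesssim\sum_HL^2\sqrt{n/H}\lesssim L^2\sqrt n.\qquad∎$$

### 7.2 Decision loss

A *decision task* gives each action $a$ a payoff $r(a,y)$ that is affine in $y$, with slope in $[-1,1]$. For binary labels this includes every payoff function with values in $[0,1]$. An agent who trusts the prediction plays an action maximizing $r(\cdot,f(X))$.

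Let $\mathrm{CDL}$ be the supremum, over tasks, of the expected gain from switching to the best policy based on $f(X)$. For binary labels this is, up to normalization, the calibration decision loss of Hu and Wu (2024). It is at most $2\,\mathrm{CE}_1$, but a faster rate holds.

**Theorem 9.** *For every distribution on $\mathbb R\times[0,1]$, with probability at least $1-\delta$, $\mathrm{CDL}\lesssim n^{-1/2}\log^3(n/\delta)$.*

*Proof.* We use the standard reduction to thresholds (Kleinberg et al., 2023; Hu and Wu, 2024). The function $R(t)=\sup_ar(a,t)$ is convex, and $R''$ is a measure of total mass at most $2$. Let $T_B$ be the closed interval between $c_B$ and $\mu_B$. The gain conditional on $X\in B$ is at most $|\mu_B-c_B|\,R''(T_B)$. Hence

$$\mathrm{CDL}\le\frac2n\sup_t\sum_{B:\ t\in T_B}e_B .$$

By (3), the blocks of $\mathcal B_H$ in this sum have values within $O(1/H)$ of $t$. Proposition 5 with $\Delta=O(1/H)$ bounds their contribution by $O(L^2(H+\sqrt n))$. There are $O(\log n)$ values of $H$, all at most $\sqrt n$. ∎

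The order $n^{-1/2}$ cannot be improved. If $X$ is constant and $Y$ is a fair coin, then $f$ is the sample mean $\bar Y$. The task with payoffs $\pm(y-t)$, where $t=(\bar Y+\frac12)/2$, gives $\mathrm{CDL}\ge|\bar Y-\frac12|$.

## 8 Conclusions and open problem

Isotonic regression attains calibration error $\tilde O(n^{-1/3})$ on every distribution with bounded labels, and no comparably accurate method has a better exponent. For binary labels we determined the worst-case expected calibration errors and number of level sets up to constants.

We do not know whether the logarithms in Theorems 2, 8 and 9 can be removed. A broader question is whether the bounds survive when the scores are fixed and only the labels are random. Our proofs add and delete sample points, so they rely on the random design.

## References

- S. Allen, G. Gavrilopoulos, A. Henzi, G.-R. Kleger and J. Ziegel. In-sample calibration yields conformal calibration guarantees. Preprint, 2025.
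- S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Annals of Probability*, 2019.
- T. Dimitriadis, L. Dümbgen, A. Henzi, M. Puke and J. Ziegel. Honest calibration assessment for binary outcome predictions. *Biometrika*, 2023.
- P. Gopalan, K. Stavropoulos, K. Talwar and P. Tankala. Efficient calibration for decision making. arXiv:2511.13699, 2025.
- L. Hu and Y. Wu. Predict to minimize swap regret for all payoff-bounded tasks. *FOCS*, 2024.
- R. Kleinberg, R. Paes Leme, J. Schneider and Y. Teng. U-calibration: forecasting for an unknown agent. *COLT*, 2023.
- W. Kotłowski, W. M. Koolen and A. Malek. Online isotonic regression. *COLT*, 2016.
- M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 2000.
- T. Robertson, F. T. Wright and R. L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.
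- R. Rossellini, J. A. Soloff, R. F. Barber, Z. Ren and R. Willett. Can a calibration metric be both testable and actionable? *COLT*, 2025.
- R. Rossellini, R. F. Barber, Z. Ren and J. A. Soloff. An analysis of binary isotonic regression: degrees of freedom and implications for calibration. arXiv:2607.27301, 2026.
- L. van der Laan, E. Ulloa-Pérez, M. Carone and A. Luedtke. Causal isotonic calibration for heterogeneous treatment effects. *ICML*, 2023.
- B. Zadrozny and C. Elkan. Transforming classifier scores into accurate multiclass probability estimates. *KDD*, 2002.

## Appendix A. Proof of Theorem 1 (squared error with real labels)

Let $s=\lceil40\sqrt n\,\rceil$ and let $X$ be uniform on $\{1,\dots,n\}$. Put $Y=1$ if $s$ divides $X$, and $Y=X/(2n)$ otherwise. Fix a multiple $x$ of $s$ with $s\le x\le n-2$, and let $\gamma=(x-2)/(2n)$. Consider three events.

- **(a)** The score $x$ is absent from the sample, while $x\pm1$ and $x\pm2$ are present.
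- **(b)** For each $1\le i<x/s$, at most $40i^2$ sample points fall in $\{x-s,\dots,x-is\}$.
- **(c)** For each such $i$, at least $is/6$ sample points fall on non-multiples of $s$ in $(x-is,\,x-is/2]$.

The probability of (a) tends to $e^{-1}(1-e^{-1})^4>0.05$. The $i$-th count in (b) has second moment at most $2i^2$, so (b) fails with probability at most $\sum_i1/(800i^2)<0.01$. The $i$-th count in (c) has mean at least $is/3$, so (c) fails with probability at most $\sum_ie^{-is/24}=o(1)$. For large $n$, all three hold with probability at least $0.03$.

Suppose they do. Take an interval of scores ending at $x-2$ and containing exactly $i$ multiples of $s$. The multiples contribute at most $40i^2$ to the sum of $Y-\gamma$ over the sample points in the interval. All other points contribute non-positive amounts. If $i\ge1$, the points in (c) contribute at most

$$-\frac{is}6\cdot\frac{is}{6n}\le-40i^2.$$

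So every such interval has average label at most $\gamma$. The isotonic fit to the scores up to $x-2$ is therefore at most $\gamma$, since its largest value is one of these averages. The fit to the scores from $x+2$ onward is at least $(x+2)/(2n)$.

These two fits, together with the labels at $x-1$ and $x+1$, form a non-decreasing function, which must be the overall fit. Within the support, the block containing $x$ is thus $\{x-1,x\}$ or $\{x,x+1\}$. It has $c_B\le1/2$ and $\mu_B=(1+c_B)/2$, and so contributes at least $1/(8n)$ to $\mathrm{CE}_2$. Summing over the $\asymp\sqrt n$ choices of $x$ proves the theorem. ∎

## Appendix B. Proof of Lemma 3 (near-minima of one walk)

Work in the Poisson model, write $\psi=\psi_{c,h}$, and fix a level $b\in\mathbb R$. Call a cell *low* if it contains a cut with $S_c\le b+3h$. Let $Z$ be the number of low cells, let $F$ be the event that $S_c\ge b$ at all cuts, and put $p_r=\mathbb P(F,\,Z\ge r)$.

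Fix $r\ge1$ and let $I$ be the cell following the $r$-th low cell. Whether a given cell is $I$ is determined by the sample in the earlier cells. If $I$ exists, modify the sample there as follows:

- delete each point with $\psi(Y)<0$, independently, with probability $|\psi(Y)|/L$;
- add an independent Poisson process with intensity $(\psi_+/L)\Lambda$.

**The modification changes the law little.** Given the earlier cells, the modified process in $I$ is Poisson with intensity $(1+\psi/L)\Lambda$. So the modified sample has density

$$D=e^{-\Lambda(\psi;I)/L}\prod_{i:\,U_i\in I}\Big(1+\frac{\psi(Y_i)}L\Big)$$

with respect to the original law, with $D=1$ if $I$ does not exist. We have $(1+\psi/L)^L-1-\psi\le e^\psi-1-\psi\le\psi^2$ and $\Lambda(\psi^2;I)\le32L$. The exponential formula for Poisson processes thus gives $\mathbb ED^L\le e^{32L}$. By Hölder's inequality, an event of original probability $q$ has modified probability at most

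$$e^{32}q^{1-1/L}\le e^{33}(q+e^{-L}). \tag{4}$$

**The modification lifts the walk.** No value of $S_c$ decreases. At every cut in a cell after $I$, the value increases by at least $hG$, where $G$ is the sum of $|\psi|$ over the deleted and added points. Given the original sample, $G$ has mean

$$g=\frac{N(\psi_-^2;I)+\Lambda(\psi_+^2;I)}L$$

and variance at most $g$.

For $\phi\ge0$, a Poisson sum satisfies

$$\mathbb P\big(N(\phi;I)\le\Lambda(\phi;I)-t\big)\le e^{-t^2/(2\Lambda(\phi^2;I))}.$$

Apply this conditionally on the earlier cells, with $\phi=\psi_-^2$ and $t=16L$. It shows that the probability that $I$ is a full cell and $g<16$ is at most $e^{-4L}$. When $g\ge16$, Chebyshev's inequality gives $G>3$ with conditional probability at least $1/2$.

**The recursion.** Suppose the original sample lies in $F\cap\{Z\ge r+2\}$. Then $I$ exists and is not the last cell, so it is full. If $G>3$, the modified sample still lies in $F$ and has no low cell after $I$. It therefore has $r$ or $r+1$ low cells. By (4),

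$$\tfrac12\,(p_{r+2}-e^{-4L})\le e^{33}\,(p_r-p_{r+2}+e^{-L}).$$

Hence $p_{r+2}\le\theta p_r+e^{-L}$ for an absolute constant $\theta<1$. Iterating gives $p_r\lesssim e^{-L}$ for $r\ge CL$.

By (P1), the same event has probability $O(\sqrt n\,e^{-L})$ at sample size $n$. At that sample size $\min S_c\in[-n,0]$, so $b=h\lfloor\min S_c/h\rfloor$ takes at most $n^2+2$ values. For this $b$ the event $F$ holds, and every cut with $S_c\le\min S_c+2h$ lies in a low cell. A union bound over $b$ finishes the proof. ∎

## Appendix C. Proof of Theorem 7 (binary case)

Write $N_y(A)$ for the number of sample points in $A$ with label $y$, and $\nu_y(A)$ for its expectation. The *span* of a block is the convex hull of its points $U_i$.

### C.1 Blocks of a given size and value

**Lemma 10.** *Consider a Poisson sample of any finite mean size. Fix $y\in\{0,1\}$, $\beta\ge1$, $0<\rho\le1/4$ and an interval $G$. The expected number of blocks with span in $G$, $c_B\in(\rho,2\rho]$ and $N_y(B)\in[\beta,2\beta)$ is at most*

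$$C\Big(\sqrt\beta+\frac{1+\mathbb Ek}{\sqrt\beta}+\nu_y(G)\,e^{-\beta/C}\Big).$$

*Proof.* **Atypical blocks.** Divide $G$ into cells of $\nu_y$-mass $s=\beta/8$, the last possibly smaller. Call a cell $I$ *bad* if it is the first or the last, or if $N_y(I)\notin[s/2,2s]$. Discard the blocks whose span meets a bad cell or a neighbor of one.

At most $2+N_y(I)/\beta$ of the spans being counted meet a given cell $I$. By Poisson tail bounds and Cauchy–Schwarz, the expected number of discarded blocks is $O(1+\nu_y(G)e^{-\beta/C})$.

The span of a remaining block meets at least $4$ and at most $34$ cells. So it contains a full cell, and the nearest cell on either side that it does not meet contains a sample point.

**The values available to a cell.** For a full cell $I=(a,b]$, let $I^+$ be the closure of the union of $I$ and up to $40$ cells on either side. Let $J_I$ be the set of $c\in(\rho,2\rho]$ for which both of the following hold:

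- all minimizers of $S_c$ among cuts $x\le a$ lie in $I^+$;
- all minimizers of $S_c$ among cuts $x\ge b$ lie in $I^+$.

This set depends only on the sample outside $I$. Since $S_c(A)$ is non-increasing in $c$ for every $A$, the first condition is preserved when $c$ increases and the second when $c$ decreases. Hence $J_I$ is an interval.

If $c\in J_I$, every global minimizer of $S_c$ lies in $I^+$. So each $c$ belongs to $O(1)$ of the sets $J_I$. By Property 3, if $J_I$ is nonempty then $I^+$ contains one of the $k+1$ block endpoints. (For an empty sample, use the cut $0$.) Therefore

$$\sum_I|J_I|\lesssim\rho,\qquad\sum_I\mathbf 1\{J_I\ne\emptyset\}\lesssim1+k. \tag{5}$$

By Property 2 and the nonempty flanking cells, a remaining block whose span contains $I$ has $c_B\in J_I$.

**Resampling one count.** Condition on the whole sample except the points of label $y$ in $I$. Call an integer $j$ *admissible* if, for some placement of $j$ such points, there are $c\in J_I$ and cuts $u\le a$, $v\ge b$ that both minimize $S_c$ and satisfy $N_y((u,v])<2\beta$. If the span of a remaining block contains $I$, then $N_y(I)$ is admissible.

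Let $j\ne j'$ be admissible, with witnesses $(c,u,v)$ and $(c',u',v')$. Let $S,S'$ be the residual sums in the two samples. Let $m,m'$ be the numbers of points in $(u,v]$ and $(u',v']$ in the respective samples. For every interval $T\supseteq I$,

$$S'_{c'}(T)-S_c(T)=(j'-j)(y-c')+(c-c')N(1;T),$$

where $N$ refers to the first sample. By the minimizing properties, the left side is at least $0$ for $T=(u',v]$ and at most $0$ for $T=(u,v']$. Both intervals have $N(1;T)\le m+m'$. Consequently

$$|y-c'|\le|c-c'|\,(m+m').$$

Since $S_c((u,v])=0$, this interval contains $cm$ ones and $(1-c)m$ zeros, and likewise for the second witness. If $y=1$, then $|y-c'|\ge1/2$ and $m,m'\le2\beta/\rho$. If $y=0$, then $|y-c'|\ge\rho$ and $m,m'\le4\beta$. In both cases $|c-c'|\ge\rho/(8\beta)$.

So at most $\mathbf 1\{J_I\ne\emptyset\}+8\beta|J_I|/\rho$ integers are admissible. The count $N_y(I)$ is $\mathrm{Poi}(s)$ and independent of the conditioning, so it takes each value with probability $O(\beta^{-1/2})$. Summing over $I$ and using (5) proves the lemma. ∎

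### C.2 The number of blocks

For $d=1,2,4,\dots$, let $k_d$ count the blocks with $m_B\in[d,2d)$, and put $\tau=\tau_d=n/d^{3/2}$. We show that

$$\mathbb Ek_d\lesssim n^{1/3}\tau_d^{-1/20}\quad(d\le n^{2/3}),\qquad\mathbb Ek_d\le n/d\quad(d>n^{2/3}). \tag{6}$$

Summing (6) over $d$ gives $\mathbb Ek\lesssim n^{1/3}$. The second bound in (6) is trivial. For the first, we may assume that $n$ is large, and we begin with a Poisson sample of mean size at most $n$.

Distinct blocks have distinct fractions as values, so $k_d\lesssim d^2$. Thus all $d<n^{1/8}$ together contribute $O(n^{1/4})$, which is within (6).

Now let $n^{1/8}\le d\le n^{2/3}$, so that $1\le\tau\le n$. At most two blocks have value $0$ or $1$. By the symmetry $(X,Y)\mapsto(-X,1-Y)$, it suffices to count values in $(0,1/2]$. Split these into ranges $(\rho,2\rho]$ with $\rho$ a power of two. Only $\rho\ge1/(4d)$ occurs. Let $A\ge1$ be a constant to be chosen.

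*Case $\rho d<A\tau$.* There are $O(\log(2A\tau))$ such ranges. The blocks contain between $d/2$ and $2d$ zeros. Apply Lemma 10 with $y=0$, $\beta\in\{d/2,d\}$ and $G$ the whole interval. Each range contributes $O(\sqrt d+(1+\mathbb Ek)/\sqrt d)$.

*Case $\rho d\ge A\tau$.* Here $\rho n\ge n^{1/3}$. Let $G$ be the longest initial interval with $\nu_1(G)\le8\rho n$. Except with probability $2e^{-n^{1/3}/C}$, the sample has at most $2n$ points, and either $G$ is the whole interval or $N_1(G)>4\rho n$. On that event the points with fitted value at most $2\rho$ lie in $G$, because they form an initial segment of the sample with at most $4\rho n$ ones. By Cauchy–Schwarz, the exceptional events contribute $O(1)$ in total.

Apply Lemma 10 with $y=1$ and $\beta\in\{\rho d,2\rho d\}$. Since $\nu_1(G)\le8\beta\tau\sqrt d$, all ranges in this case together contribute at most a constant times

$$\sum_{\substack{\beta\text{ dyadic}\\A\tau\le\beta\le d}}\Big(\sqrt\beta+\frac{1+\mathbb Ek}{\sqrt\beta}+\beta\tau\sqrt d\,e^{-\beta/C}\Big)\lesssim\sqrt d+\frac{1+\mathbb Ek}{\sqrt{A\tau}}.$$

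Combining the cases, with constants that do not depend on $A$,

$$\mathbb Ek_d\lesssim\log(2A\tau)\Big(\sqrt d+\frac{1+\mathbb Ek}{\sqrt d}\Big)+\frac{1+\mathbb Ek}{\sqrt{A\tau}}. \tag{7}$$

We have $\sqrt d=n^{1/3}\tau^{-1/3}$, and $\tau$ varies geometrically with $d$. Summing over all $d$ yields

$$\mathbb Ek\lesssim n^{1/3}\log(2A)+(1+\mathbb Ek)\big(A^{-1/2}+n^{-1/16}\log(2An)\big).$$

For a large constant $A$ and large $n$, the multiple of $\mathbb Ek$ on the right can be absorbed on the left. Thus $\mathbb Ek\lesssim n^{1/3}$. Substituting this into (7), and using $n^{-1/16}\log n\lesssim\tau^{-1/20}$, gives (6) for Poisson samples.

For sample size $n$, let $x_*$ be a median of $X$. All blocks but one lie in $\{X<x_*\}$ or in $\{X>x_*\}$. Each of these is, as a set of sample points, also a block of the fit to the subsample in its region. Indeed, an initial part of a block has average at least the block's value, and a final part has average at most that value. So the remnant of the block containing $x_*$ is not pooled with its neighbors. Both regions have probability at most $1/2$, and (P2) transfers (6) to sample size $n$.

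### C.3 The calibration error

Take $\delta=1/n$. The failure of (1) contributes at most $1$ to $\mathbb E[n\,\mathrm{CE}_2]$, so suppose that (1) holds. Blocks with $m_B=O(L)$ number $O(L^2)$, and each contributes at most $\lambda_B\lesssim L$. It remains to treat $d\ge CL$, for which every block counted by $k_d$ has $\lambda_B\asymp d$.

Divide the unit interval into cells of length $d/(2n)$, the last possibly shorter. For a cell $I$ put

$$Z_I=d^{-1/2}\max_{y\in\{0,1\}}\ \sup_{\text{intervals }T\subseteq I}|N_y(T)-\nu_y(T)|.$$

In the Poisson model, Doob's inequality and the central moments of the Poisson distribution give $\mathbb EZ_I^{80}\lesssim1$. By (P2), the same holds at sample size $n$.

By averaging, $e_B\le\sum_y|N_y(B)-\nu_y(B)|$. Each block under consideration meets $O(1)$ cells, and each cell meets $O(1)$ such blocks. Hölder's inequality therefore gives

$$\sum_{B:\ m_B\in[d,2d)}\frac{e_B^2}{\lambda_B}\lesssim k_d^{39/40}\Big(\sum_IZ_I^{80}\Big)^{1/40}.$$

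By Hölder's inequality again, the right side has expectation of order at most $(\mathbb Ek_d)^{39/40}(n/d)^{1/40}$.

For $d>n^{2/3}$ this is at most $n/d$. For $d\le n^{2/3}$ we have $n/d=n^{1/3}\tau_d^{2/3}$, so by (6) it is $O(n^{1/3}\tau_d^{-1/40})$. Both series sum to $O(n^{1/3})$. Hence $\mathbb E\,\mathrm{CE}_2\lesssim n^{-2/3}$, and

$$\mathbb E\,\mathrm{CE}_1\le(\mathbb E\,\mathrm{CE}_2)^{1/2}\lesssim n^{-1/3}.\qquad∎$$
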